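\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{algorithm}{Algorithm}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\LP}{\mathrm{LP}}

\title{A short route to $1/2$-well-supported \\
  Nash equilibria in symmetric bimatrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\thispagestyle{plain}

\begin{abstract}
In an $\varepsilon$-well-supported Nash equilibrium, each pure
strategy in use is within $\varepsilon$ of a best response.
Czumaj, Fasoulakis and Jurdzi\'nski showed that in symmetric
$n \times n$ games with payoffs in $[0,1]$ one can achieve
$\varepsilon = 1/2+\delta$ in polynomial time, for every fixed
$\delta>0$.
Their proof uses Nash's theorem, random sampling and exhaustive search.
We give a short proof that uses none of these: solve a linear program,
discard the pure strategies whose constraints are slack, and repeat.
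At most $n$ linear programs yield a symmetric profile with
$\varepsilon = 1/2$.
A variant achieves $\varepsilon = 1/2$ in polynomial time in all
bimatrix games with payoffs in $[0,1]$.
\end{abstract}

\section{Introduction}

Finding an exact Nash equilibrium is PPAD-complete, already for two
players~\cite{DGP09,CDT09}, and so it is natural to ask how well
equilibria can be approximated in polynomial time.
Throughout, payoffs are rational numbers in $[0,1]$ and errors are
additive.
Two notions of approximation are in common use.

In an \emph{$\varepsilon$-Nash equilibrium}, the expected payoff of
each player is within $\varepsilon$ of her best-response payoff.
Recent polynomial-time algorithms achieve about $0.30954+\delta$ in
arbitrary bimatrix games~\cite{LL26} and $1-1/\sqrt{2}+\delta$ in
symmetric ones~\cite{SJF26}, for every fixed $\delta>0$.

An \emph{$\varepsilon$-well-supported Nash equilibrium} demands the
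same of every pure strategy played with positive probability.
For arbitrary bimatrix games, the polynomial-time bound of
$2/3$~\cite{KS10} was lowered to about $0.6608$~\cite{FGSS16} and then
to $0.6528$~\cite{CDF19}.
For \emph{symmetric} games $(R,R^T)$, Czumaj, Fasoulakis and
Jurdzi\'nski~\cite[Theorem~3]{CFJ14} showed that a
$(1/2+\delta)$-well-supported Nash equilibrium can be computed in time
$N^{O(\ln(1/\delta)/\delta^2)}$, where $N$ is the size of the input.
They later obtained the bound $1/2$ for a different class of games,
those in which both payoff matrices are themselves
symmetric~\cite{CFJ17}.
Deligkas, Fasoulakis and Markakis~\cite{DFM23} extended the bound
$1/2+\delta$ to all bimatrix games.

This paper gives a simpler proof of the theorem of~\cite{CFJ14}, in a
stronger form.
We compute a \emph{symmetric} $1/2$-well-supported Nash equilibrium of
a symmetric game in time $N^{O(1)}$ (Theorem~\ref{thm:main}).
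The parameter $\delta$ disappears from both the guarantee and the
running time.

We keep the two cases of~\cite{CFJ14}.
A profile is good enough if no pure strategy earns more than $1/2$, or
if every pure strategy in use earns at least $1/2$.
The first condition is linear, and the difficulty lies in the second.
The proofs in~\cite{CFJ14} and~\cite{DFM23}, which are the simplest
that we know of, handle it in the same way.
They invoke Nash's theorem~\cite{N51} to obtain an exact equilibrium
with high payoffs.
They sample from it and use a concentration bound to show that
supports of constant size lose only~$\delta$
(\cite{DFM23} imports this step from~\cite{CFJ14}).
Finally, they try all such supports.

We replace these three steps by one observation.
Choose a mixed strategy that minimizes the payoff of a best response
to it, and delete from the game the pure strategies that are not best
responses.
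\emph{The minimum does not go down} (Lemma~\ref{lem:tight}).
So if the minimum starts above $1/2$, we can repeat until nothing is
deleted, and then every surviving pure strategy earns more than $1/2$.
The correctness proof needs no fixed-point theorem, no probability and
no duality.
It is complete by the end of Section~\ref{sec:proof}.
Section~\ref{sec:further} contains two supplements: it removes
$\delta$ from the polynomial-time guarantee of~\cite{DFM23}, and it
recovers the correctness of the particular search algorithm
of~\cite{CFJ14}.

The observation has antecedents.
That slack constraints can be dropped from a linear program is a
textbook fact.
Zero-sum subgames are used in~\cite{DFM23}, where one player is
restricted, once, to the support of a maximin strategy, and
in~\cite{SJF26}, where both players are restricted to near-best
responses in order to find $\varepsilon$-Nash equilibria.
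Passing to principal submatrices is also a standard technique in
linear complementarity.
Indeed, the \emph{existence} of a strategy satisfying one of the two
conditions above follows from the classical fact that strictly
semimonotone matrices are semipositive~\cite{Cot80,CPS92}, applied to
the matrix with entries $1/2-R_{ij}$.
We do not use these results.
What is new, to our knowledge, is the use of repeated deletion to
compute well-supported equilibria.

\section{Preliminaries}

A bimatrix game is a pair $(R,C)$ of $n \times n$ matrices with
rational entries in $[0,1]$, and $N \geq n$ denotes the length of its
binary encoding.
The pure strategies of each player are $[n]=\{1,\dots,n\}$.
A \emph{strategy} $x$ is a probability distribution on $[n]$, with
support $\supp(x)=\{i : x_i>0\}$.
For nonempty $S \subseteq [n]$, let $\Delta(S)$ be the set of
strategies whose support is contained in~$S$.
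In a profile $(x,y)$, row $i$ earns $R_{i\bullet}y$ and column $j$
earns $x^TC_{\bullet j}$.
Here $R_{i\bullet}$ is the $i$th row of $R$ and $C_{\bullet j}$ is the
$j$th column of~$C$.

\begin{definition}[Well-supported equilibrium]
  A profile $(x,y)$ is an \emph{$\varepsilon$-well-supported Nash
  equilibrium} if
  \begin{itemize}
  \item $R_{i\bullet}y - R_{i'\bullet}y \leq \varepsilon$ for all
    $i \in [n]$ and $i' \in \supp(x)$, and
  \item $x^TC_{\bullet j} - x^TC_{\bullet j'} \leq \varepsilon$ for
    all $j \in [n]$ and $j' \in \supp(y)$.
  \end{itemize}
\end{definition}

The game is \emph{symmetric} if $C=R^T$.
Then $x^TC_{\bullet j}=R_{j\bullet}x$, so for a \emph{symmetric
profile} $(x,x)$ the two conditions coincide.

The proof of the main theorem relies on one outside result: given a
feasible and bounded linear program with rational coefficients, an
exact optimal solution can be computed in time polynomial in the
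length of its encoding~\cite{Kha79}.

\section{Computing $1/2$-well-supported Nash equilibria}
\label{sec:computing}

In this section and the next, the game is a symmetric game $(R,R^T)$.

\subsection{Strategies that cap or support a payoff}

The following two conditions, and the reason why they suffice, come
from~\cite{CFJ14}.

\begin{definition}[Low and high payoffs]
  A strategy $x$ \emph{prevents exceeding}~$1/2$ if
  $R_{i\bullet}x \leq 1/2$ for all $i \in [n]$.
  It \emph{well supports}~$1/2$ if $R_{i\bullet}x \geq 1/2$ for all
  $i \in \supp(x)$.
\end{definition}

\begin{proposition}
  \label{prop:suffices}
  If $x$ prevents exceeding $1/2$ or well supports $1/2$, then $(x,x)$
  is a $1/2$-well-supported Nash equilibrium.
\end{proposition}

\begin{proof}
  For $i \in [n]$ and $i' \in \supp(x)$, the difference
  $R_{i\bullet}x - R_{i'\bullet}x$ is at most $1/2-0$ in the first
  case and at most $1-1/2$ in the second.
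  \qed
\end{proof}

\subsection{Strategies that minimize the best payoff}

For nonempty $S \subseteq [n]$, let $\LP(S)$ be the linear program
\[
  \text{minimize } v \quad \text{subject to} \quad
  x \in \Delta(S), \quad R_{i\bullet}x \leq v \text{ for all } i \in S.
\]
It is feasible and bounded, and we call its optimum its \emph{value}.
The \emph{tight set} of an optimal solution $(x,v)$ is
\[
  S' = \{\, i \in S : R_{i\bullet}x = v \,\}.
\]
This set is nonempty, since otherwise $v$ could be decreased.

\begin{lemma}
  \label{lem:tight}
  If $(x,v)$ is an optimal solution of $\LP(S)$ with tight set $S'$,
  then the value of $\LP(S')$ is at least $v$.
\end{lemma}

The few lines that prove this are in Section~\ref{sec:proof}.

\subsection{The algorithm for symmetric games}

\begin{algorithm}
  \label{alg:symmetric}
  Given a symmetric game $(R,R^T)$, start with $S=[n]$.
  \begin{enumerate}
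  \item Compute an optimal solution $(x,v)$ of $\LP(S)$ and its tight
    set $S'$.
  \item If $v \leq 1/2$ or $S'=S$, return $(x,x)$.
    Otherwise replace $S$ by $S'$ and go to step~1.
  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{thm:main}
  For every symmetric $n \times n$ game with rational payoffs in
  $[0,1]$, Algorithm~\ref{alg:symmetric} solves at most $n$ linear
  programs, runs in time $N^{O(1)}$, and returns a symmetric
  $1/2$-well-supported Nash equilibrium.
\end{theorem}

\begin{proof}
  The set $S$ stays nonempty and shrinks in every round but the last,
  so there are at most $n$ rounds.
  Each linear program is built from a submatrix of $R$, and hence is
  solved in time $N^{O(1)}$.

  If $v \leq 1/2$ in the first round, the algorithm stops with
  $S=[n]$, and $x$ prevents exceeding $1/2$.
  Otherwise, by Lemma~\ref{lem:tight}, we have $v>1/2$ in every round,
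  so the algorithm stops with $S'=S$.
  Then $R_{i\bullet}x=v>1/2$ for all $i \in S \supseteq \supp(x)$, and
  $x$ well supports $1/2$.
  In both cases Proposition~\ref{prop:suffices} applies.
  \qed
\end{proof}

The output is $(1/2+\delta)$-well-supported for every $\delta>0$ at
once, so the approximation guarantee and the time bound
of~\cite[Theorem~3]{CFJ14} follow.

\section{Proof of Lemma~\ref{lem:tight}}
\label{sec:proof}

Suppose that the value of $\LP(S')$ is less than $v$.
Then some $x' \in \Delta(S')$ satisfies $R_{i\bullet}x'<v$ for all
$i \in S'$.
For $0<t<1$, put $z=(1-t)x+tx' \in \Delta(S)$.
If $i \in S'$, then $R_{i\bullet}x=v$ and $R_{i\bullet}x'<v$, so
$R_{i\bullet}z<v$.
If $i \in S \setminus S'$, then $R_{i\bullet}x<v$, so
$R_{i\bullet}z<v$ once $t$ is small enough.
Hence $\max_{i \in S} R_{i\bullet}z<v$ for small $t$, contradicting
the optimality of $(x,v)$.
\qed

\section{Further consequences}
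\label{sec:further}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{The algorithm for arbitrary games}

Without symmetry, we keep one set of pure strategies for each player.
For nonempty $S,T \subseteq [n]$, define
\[
  v(S,T) = \min_{y \in \Delta(T)} \max_{i \in S} R_{i\bullet}y,
  \qquad
  u(S,T) = \min_{x \in \Delta(S)} \max_{j \in T} x^TC_{\bullet j}.
\]
Each of these is the value of a linear program.

\begin{algorithm}
  \label{alg:general}
  Given a game $(R,C)$, start with $S=T=[n]$.
  \begin{enumerate}
  \item Compute $v=v(S,T)$ and $u=u(S,T)$, together with minimizers
    $y$ and $x$, respectively.
    Let $S'=\{i \in S : R_{i\bullet}y=v\}$ and
    $T'=\{j \in T : x^TC_{\bullet j}=u\}$.
  \item If $v>1/2$ and $S' \neq S$, replace $S$ by $S'$ and go to
    step~1.
  \item If $u>1/2$ and $T' \neq T$, replace $T$ by $T'$ and go to
    step~1.
  \item Return $(x,y)$.
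  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{thm:general}
  For every bimatrix game with rational payoffs in $[0,1]$,
  Algorithm~\ref{alg:general} runs in time $N^{O(1)}$ and returns a
  $1/2$-well-supported Nash equilibrium.
\end{theorem}

\begin{proof}
  Both sets stay nonempty, and one of them shrinks in every round but
  the last.
  So there are at most $2n-1$ rounds, each solving two linear programs
  built from submatrices of $R$ and $C$.

  Neither $u$ nor $v$ ever decreases.
  Consider step~2; step~3 is the same with the players exchanged.
  We have $u(S',T) \geq u(S,T)$, because the minimum is taken over a
  smaller set.
  If $v(S',T)<v$, then some $y' \in \Delta(T)$ has $R_{i\bullet}y'<v$
  for all $i \in S'$.
  As in Section~\ref{sec:proof}, for small $t>0$ every row in $S$
  earns less than $v$ against $(1-t)y+ty' \in \Delta(T)$, which
  contradicts $v=v(S,T)$.

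  Now consider the last round.
  If $v \leq 1/2$, then $v \leq 1/2$ held throughout, so $S=[n]$ and
  every row earns at most $1/2$ against $y$.
  If $v>1/2$, then $S'=S$, so every row in $\supp(x) \subseteq S$
  earns more than $1/2$ against $y$.
  Either way, every row in $\supp(x)$ is within $1/2$ of a best
  response to~$y$.
  The same argument, with $u$ and $T$, applies to the columns.
  \qed
\end{proof}

\subsection{Strategies with small supports}

Theorem~3 of~\cite{CFJ14} is phrased for a specific algorithm.
For completeness, we show that the correctness of that algorithm also
follows, without Nash's theorem.
Let $0<\delta \leq 1/2$, since for larger $\delta$ every profile is
$(1/2+\delta)$-well-supported, and let
$k=\lceil 2\ln(1/\delta)/\delta^2 \rceil$.
A strategy is \emph{$k$-uniform} if all its probabilities are
multiples of $1/k$.

The algorithm first looks for a strategy that prevents exceeding
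$1/2$, by linear programming.
If there is none, it searches the at most $n^{2k}$ pairs $(p,q)$ of
$k$-uniform strategies for one with
\begin{equation}
  \label{eq:small}
  \begin{aligned}
    R_{i\bullet}q &\geq 1/2-\delta \quad \text{for all } i \in \supp(p),\\
    R_{j\bullet}p &\geq 1/2-\delta \quad \text{for all } j \in \supp(q).
  \end{aligned}
\end{equation}
This takes time $N^{O(k)}$, and any such pair is a
$(1/2+\delta)$-well-supported Nash equilibrium because payoffs are at
most~$1$.
It remains to see that the search succeeds.
For this we apply the sampling idea of~\cite{CFJ14} to the output of
Algorithm~\ref{alg:symmetric}.
We use Hoeffding's inequality~\cite{Hoe63}: the average of $k$
independent $[0,1]$-valued random variables falls $\delta$ or more
below its mean with probability at most $e^{-2\delta^2k}$.

\begin{corollary}
  Let $\delta$ and $k$ be as above.
  If no strategy prevents exceeding $1/2$ in the symmetric game
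  $(R,R^T)$, then some $k$-uniform $p$ and $q$
  satisfy~\eqref{eq:small}.
\end{corollary}

\begin{proof}
  By the proof of Theorem~\ref{thm:main}, some $x$ well supports
  $1/2$.
  Draw $I_1,\dots,I_k$ and $J_1,\dots,J_k$ independently from $x$, and
  let $p$ and $q$ be the empirical distributions of the two samples.
  Given $I_t$, the payoff $R_{I_t\bullet}q$ is an average of $k$
  independent $[0,1]$-valued variables with mean
  $R_{I_t\bullet}x \geq 1/2$.
  It is therefore below $1/2-\delta$ with probability at most
  $e^{-2\delta^2k} \leq \delta^4$, and the same holds for
  $R_{J_t\bullet}p$.
  Since $\delta^2\ln(1/\delta) \leq 1/(2e)$, the probability
  that~\eqref{eq:small} fails is at most
  $2k\delta^4 \leq 4\delta^2\ln(1/\delta)+2\delta^4 \leq 2/e+1/8<1$.
  \qed
\end{proof}

\end{document}
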